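# A Short Proof of Asymptotic Normality and Efficiency in a Functional Single Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Baek, Cao and Ma (2020) estimate the index vector of a functional single index model by combining B-splines with kernel smoothing. Their main theorem states that the estimator is asymptotically linear and normal under a working score, and efficient under the true score. We give a short, self-contained proof of these conclusions for the same estimator. The estimating function is a difference of two residual sums of squares, so one bound on such a sum accounts for all the kernel smoothing. After consistency, the theorem follows by evaluating the estimating equation in two kinds of directions. The proof applies to roots in a compact set on which the parameter is identified, under explicit smoothness, moment, nonsingularity and rate conditions. These conditions are our own, and we have not verified that they follow from those in the supplement to the original article.

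**Key words and phrases:** B-spline, Estimating equation, Functional data analysis, Hanson–Wright inequality, Kernel estimation, Semiparametric efficiency.

## 1. Introduction

Studies of air pollution and mortality record several pollutant curves $\mathbf X(t)=\{X_1(t),\dots,X_J(t)\}^{\rm T}$ together with one health outcome $Y$. To separate the weights of the pollutants from their seasonal effect, Jiang et al. (2020) assume that the conditional density of $Y$ given $\mathbf X$ is
$$
f\Big\{y,\int_0^1\boldsymbol\beta^{\rm T}\mathbf X(t)\alpha(t)\,dt\Big\},\qquad \beta_J=\alpha(0)=1, \tag{1.1}
$$
with $f$, $\boldsymbol\beta$ and $\alpha$ unknown. They replace $\alpha$ by a spline and solve a kernel-based estimating equation built from a working score $g^*$. Their Theorem 2 gives a linear expansion of $\widehat{\boldsymbol\beta}$, its normal limit, and its efficiency when $g^*$ is correct.

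The difficulty is that the kernel smoother acts on an index estimated from the same data, and the number of parameters in this index grows with $n$. The original article reaches the theorem after a consistency result and an expansion of the profiled spline coefficients, which involves the inverse of a matrix of growing dimension. Jiang, Ma and Wang (2015) follow a similar route in a longitudinal model. For a fixed number of parameters, the theory is due to Ma and Zhu (2012, 2013).

We prove all the conclusions of that theorem under Conditions (C1)–(C8) below, for roots lying in a compact parameter set. The original Conditions (A1)–(A8) and the original proofs appear only in a supplement that was not available to us. We therefore do not claim that (A1)–(A8) imply our conditions, and our comparison of the arguments rests on the main text of the article.

The present proof has four features. (i) The estimator is unchanged, with no trimming or sample splitting. (ii) No uniform convergence rate for a kernel estimator or its derivatives is needed. (iii) The profiled spline coefficients are neither expanded nor differentiated, and no growing matrix is inverted. (iv) Consistency and the form of the efficient score are proved rather than quoted. Apart from elementary limit theory, the outside tools are spline approximation and three standard concentration inequalities.

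## 2. Methodology

### 2.1 Model and Notation

Let $(Y_i,\mathbf X_i)$, $i=1,\dots,n$, be independent copies of $(Y,\mathbf X)$, where $\mathbf X$ takes values in $\mathcal H=L^2([0,1],\mathbb R^J)$. We write $\|\cdot\|$ for the $L^2$ norm in $t$, $|\cdot|$ for the Euclidean norm, $\|V\|_2=(EV^2)^{1/2}$, and $P_nV$ for the sample mean. The vector of sample values of a scalar variable $V$ is $\mathbf V$. The symbol $\lesssim$ denotes inequality up to a constant $C$ that does not depend on $n$ or on the parameters and directions involved.

We identify $(\boldsymbol\beta,\alpha)$ with the product $\theta=\boldsymbol\beta\alpha\in\mathcal H$. The parameter set $\Theta$ is a compact subset of $\mathbb R^J\times C[0,1]$ on which $\beta_J=\alpha(0)=1$, and it contains the true value $\theta_0=\boldsymbol\beta_0\alpha_0$. For $v\in\mathcal H$, put
$$
U_v=\langle\mathbf X,v\rangle,\qquad U=U_{\theta_0},\qquad \widetilde{\mathbf X}=\mathbf X-E(\mathbf X\mid U),\qquad \xi_v=\langle\widetilde{\mathbf X},v\rangle .
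$$

The scale of $\theta_0$ is fixed only through the point value $\alpha(0)$, and it may be estimated slowly. We therefore measure errors up to scale, by the seminorm
$$
\rho(v)=\min_{s\in\mathbb R}\|U_v-sU\|_2 .
$$

Let $\mathcal S_n$ be the space of splines of fixed order $r\ge2$, with dimension $d$ and largest knot spacing $h_b$. The admissible perturbations of the parameter form the space
$$
\mathcal D_n=\{(\mathbf b,a)\in\mathbb R^J\times\mathcal S_n:\ b_J=0,\ a(0)=0\}.
$$
When convenient, a vector with $b_J=0$ is identified with its first $J-1$ coordinates. The $k$th unit vector is $\mathbf e_k$.

### 2.2 The Locally Efficient Score as a Product of Residuals

Let $g=f_2'/f$ be the true score with respect to the index. Let $g^*$ be a fixed working version of it, and put $G_\theta=g^*(Y,U_\theta)$. The Nadaraya–Watson matrix $\mathbf S_\theta$ has entries
$$
S_{ij}=K_{ij}/D_i,\qquad K_{ij}=K\{(U_{\theta,j}-U_{\theta,i})/h\},\qquad D_i=\sum_{j=1}^nK_{ij}.
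$$
With $R_\theta V=V-E(V\mid U_\theta)$, define
$$
\Psi_n(\theta,v)=\frac1n\{(\mathbf I-\mathbf S_\theta)\mathbf G_\theta\}^{\rm T}(\mathbf I-\mathbf S_\theta)\mathbf U_v,\qquad
\Psi(\theta,v)=E(R_\theta G_\theta\cdot R_\theta U_v).
$$
The estimator $\widehat\theta=\widehat{\boldsymbol\beta}\widehat\alpha$, with $\widehat\alpha\in\mathcal S_n$, solves
$$
\Psi_n(\widehat\theta,\ \mathbf b\widehat\alpha+\widehat{\boldsymbol\beta}a)=0\qquad\text{for all }(\mathbf b,a)\in\mathcal D_n. \tag{2.2}
$$
Indeed, the choices $(\mathbf e_k,0)$ give the equations for $\boldsymbol\beta$ in Jiang et al. (2020). The choices $(\mathbf 0,B_{rk})$, with $B_{rk}$ the $k$th B-spline and $k\ge2$, give their equations for the spline coefficients. Their profile estimator solves both sets.

To describe the limit, let $M(s,u)=\int g^*(y,u)f(y,s)\,dy$, with a sum in place of the integral for discrete $Y$, and let $M_1=\partial M/\partial s$. For a scale $c\in[1/2,2]$, put
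$$
\varepsilon_c=g^*(Y,cU)-M(U,cU),\qquad \lambda_c=M_1(U,cU)/c,\qquad \mathcal I_c(v,v')=E(\lambda_c\xi_v\xi_{v'}).
$$
Model (1.1) gives $E(\varepsilon_c\mid\mathbf X)=0$. For $k<J$, a least favorable direction $v_{k,c}=\mathbf e_k\alpha_0-\boldsymbol\beta_0w_{k,c}$ is one that satisfies
$$
\mathcal I_c(\boldsymbol\beta_0a,v_{k,c})=0\qquad\text{for all }a\in L^2[0,1]. \tag{2.3}
$$
Writing $v_k=v_{k,1}$, define for $k,l<J$
$$
A_{kl}=\mathcal I_1(\mathbf e_l\alpha_0,v_k),\qquad \psi_k=\varepsilon_1\xi_{v_k},\qquad \mathbf B=n^{1/2}P_n\boldsymbol\psi. \tag{2.4}
$$

These are the quantities in Theorem 2 of Jiang et al. (2020). Their $\Delta g_c^*$ is the derivative of $g^*(Y,u)-M(u,u)$ at $u=U$, whose conditional mean given $\mathbf X$ is $-\lambda_1$. Hence (2.3) at $c=1$ is their integral equation (2.7) for $\mathbf w_0^*$, and (2.4) gives their $\mathbf A$ and $\mathbf B$.

### 2.3 Regularity Conditions

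Let $\mathcal U$ be an interval containing all possible values of $cU_\theta$ for $\theta\in\Theta$ and $c\in[1/2,2]$. Taking the supremum over the same range, let
$$
F=1+\|\mathbf X\|+\sup_{\theta,c}|g^*(Y,cU_\theta)|.
$$

**(C1)** The kernel $K$ is nonnegative, Lipschitz and supported in $[-1,1]$, and $K(0)>0$.

**(C2)** On $\mathcal U$, $g^*(y,\cdot)$ has a continuous derivative bounded by $L(y)$, where $E\{L(Y)^2\mid U\}\le C$. The function $M$ extends to $\mathcal U^2$ with bounded first and second derivatives. The integrals $\int f(y,s)\,dy$ and $M(s,u)$ can be differentiated in $s$ under the integral sign.

**(C3)** For $\theta\in\Theta$ and $\|v\|\le1$, the regression functions of $G_\theta$ and $U_v$ on $U_\theta$ are Lipschitz with constant $C$, and $\|R_\theta U_v-\xi_v\|_2\le C\rho(\theta)$.

**(C4)** $EF^4<\infty$, $EU^2>0$, and $E(\|\mathbf X\|U_v^2)\le CEU_v^2$ for all $v\in\mathcal H$.

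For a regression function $m$ in (C3), define its population smooth by
$$
m_h(s)=\frac{E[K\{(U_\theta-s)/h\}m(U_\theta)]}{EK\{(U_\theta-s)/h\}}.
$$
Let $\eta_n$ be the supremum of the smoothing bias $\|m_h(U_\theta)-m(U_\theta)\|_2$ over all such $\theta$ and $m$.

**(C5)** $\alpha_0\in C^q[0,1]$ with $1\le q\le r$, and $nh_b^{4q}\to0$. The bandwidth $h\le1$ is nonrandom. For some sequence $T=T_n\ge1$ with $nE\{F^21(F>T)\}\to0$,
$$
\tau_n\equiv\eta_n^2+\frac{T^3}{nh}+\frac{T^2d\log n}{n}=o(n^{-1/2}).
$$

**(C6)** The only $\theta=\boldsymbol\beta\alpha\in\Theta$ satisfying $\Psi(\theta,\mathbf b\alpha+\boldsymbol\beta a)=0$ for all $\mathbf b$ with $b_J=0$ and all continuous $a$ with $a(0)=0$ is $\theta_0$.

**(C7)** For each $z$ in $\mathcal T_n=\{\mathbf b\alpha_0+\boldsymbol\beta_0a:(\mathbf b,a)\in\mathcal D_n\}$, there is $z'\in\mathcal T_n$ with
$$
\mathcal I_1(z,z')\ge\rho(z)^2,\qquad \rho(z')\le C\rho(z),\qquad \|z'\|\le C\|z\|.
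$$
Moreover, $\|U_{\mathbf e_ka}\|_2\le C\|U_{\boldsymbol\beta_0a}\|_2$ for $k<J$ and $a\in L^2[0,1]$.

**(C8)** For $c$ near $1$, equation (2.3) has solutions $w_{k,c}$ in a bounded subset of $C^q[0,1]$, with $w_{k,c}(0)=0$ and $\|w_{k,c}-w_{k,1}\|\to0$ as $c\to1$. The matrix $\mathbf A$ is nonsingular.

The last inequality in (C4) holds for bounded $\mathbf X$ and for Gaussian $\mathbf X$. The first part of (C7) expresses nonsingularity of the population Jacobian up to scale. It holds with $z'=\pm Cz$ when $\pm\mathcal I_1(z,z)\ge\rho(z)^2/C$, and it also allows an indefinite Jacobian. The second part says that no component of $\mathbf X$ is much larger than $\boldsymbol\beta_0^{\rm T}\mathbf X$ along any function $a$.

In (C8), the normalization $w_{k,c}(0)=0$ is obtained by subtracting a multiple of $\alpha_0$, since $\xi_{\theta_0}=0$. The case $c=1$ implies the others if $g^*(y,u)=g_1(y)+g_2(u)$, or if ${\rm cov}(\mathbf X\mid U)$ is constant, because $\mathcal I_c$ is then proportional to $\mathcal I_1$.

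### 2.4 Asymptotic Results

The first result compares the kernel residual sum of squares with the true one. Let $\Omega_n=\{\max_iF_i\le T\}$, so that $P(\Omega_n)\to1$ by (C5).

**Proposition 1.** *Assume (C1)–(C5), and let $x=C_0d\log n$ for a fixed $C_0\ge1$. For each $\theta\in\Theta$, $\|v\|\le1$ and $V=G_\theta\pm U_v$, the bound*
$$
\Big|\,n^{-1}|(\mathbf I-\mathbf S_\theta)\mathbf V|^2-P_n(R_\theta V)^2\Big|\lesssim\tau_n
$$
*holds on $\Omega_n$ outside an event of probability at most $Cne^{-x}$.*

Subtracting the results for the two signs removes the smoother from $\Psi_n$. This leads to the following expansion.

**Proposition 2.** *Assume (C1)–(C5). Then $\Psi$ is Lipschitz on $\Theta\times\{\|v\|\le1\}$ in the norm of $\mathcal H$. With probability tending to one,*
$$
|\Psi_n(\theta,v)-\Psi(\theta,v)-P_n\varepsilon_c\xi_v|\lesssim\delta\tau_n^{1/2}+\tau_n, \tag{2.5}
$$
$$
|\Psi(\theta,v)+\mathcal I_c(\theta,v)|\lesssim\delta^2, \tag{2.6}
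$$
*simultaneously for all $\theta\in\Theta\cap\mathcal S_n^J$, $c\in[1/2,2]$ and $v\in\mathcal S_n^J$ with $\|v\|\le1$. Here $\delta=\|U_\theta-cU\|_2$.*

**Theorem 1.** *Assume (C1)–(C8), and suppose that, with probability tending to one, $\widehat\theta$ belongs to $\Theta$ and solves (2.2). Then $\widehat{\boldsymbol\beta}$ is consistent, $\widehat\alpha$ is uniformly consistent, and*
$$
n^{1/2}(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)=\mathbf A^{-1}\mathbf B+o_p(1)\ \xrightarrow{\ d\ }\ N(\mathbf 0,\boldsymbol\Sigma),\qquad
\boldsymbol\Sigma=\mathbf A^{-1}E(\mathbf B\mathbf B^{\rm T})(\mathbf A^{-1})^{\rm T}.
$$
*If $g^*=g$, then $\boldsymbol\psi$ is the efficient score for $\boldsymbol\beta$ in model (1.1), and $\boldsymbol\Sigma=\{E(\boldsymbol\psi\boldsymbol\psi^{\rm T})\}^{-1}$ is the semiparametric efficiency bound.*

The rate requirement (C5) can be put in familiar terms.

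**Corollary 1.** *In Theorem 1, suppose that $F$ is bounded. Then (C5) can be replaced by $\alpha_0\in C^q[0,1]$ with $1\le q\le r$, $nh_b^{4q}\to0$, $d\log n=o(n^{1/2})$ and $nh^2\to\infty$, together with any one of the following.*

*(a) $nh^4\to0$.*

*(b) $nh^6\to0$, and each $U_\theta$ has a density supported on an interval, where it is Lipschitz and bounded away from zero and infinity, uniformly in $\theta$.*

*(c) $nh^8\to0$, and each $U_\theta$ has an absolutely continuous density $p$ on $\mathbb R$ with $\int p'^2/p\le C$.*

*In (b) and (c) we also require that $K$ be symmetric and nonincreasing on $[0,1]$, and that the regression functions in (C3) have uniformly bounded second derivatives. Boundedness of $F$ can be relaxed to $E\exp(F^s)<\infty$ for some $s>0$, provided that $nh^2$ and $n^{1/2}/d$ grow faster than every power of $\log n$.*

Cases (b) and (c) include the order $h\asymp n^{-1/5}$ used in the numerical work of Jiang et al. (2020). All proofs are given in the Supplementary Materials below.

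## 3. Relation to earlier semiparametric arguments

### 3.1 The relation with residual sums of squares

The product of two kernel residuals goes back to Robinson (1988) and Speckman (1988). Its use in dimension reduction is due to Ma and Zhu (2012). Hall and Marron (1990) expanded a kernel residual sum of squares in order to estimate a variance. Proposition 1 is an exponential version of such an expansion, strong enough for a union bound over the spline space.

Our bound on the smoother matrix is the covering argument from the theory of universal consistency (Stone, 1977; Devroye and Wagner, 1980). It removes the need for a lower bound on the index density. Xu et al. (2026) also condition on the indices and bound a quadratic form, for a different estimator with Gaussian vector covariates.

### 3.2 The relation with sieve estimation

Evaluating an estimating equation along an approximate least favorable direction is standard in sieve theory (Shen, 1997), as is the $n^{-1/4}$ threshold for nuisance parameters (Newey, 1994). The first part of (C7) is an inf-sup condition of the kind introduced by Babuška (1971).

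The saving here comes from proving only the rate that is needed. The noise term $P_n\varepsilon_1\widetilde{\mathbf X}$ has norm $O_p(n^{-1/2})$ in $\mathcal H$, whatever the value of $d$. Its inner product with any direction of norm $o_p(1)$ is therefore $o_p(n^{-1/2})$. Testing the equation against the estimation error, or its partner in (C7), then gives $\rho(\widehat\theta)=o_p(n^{-1/4})$ directly.

## 4. Example

We check that the conditions are compatible with an infinite-dimensional covariate. Let $X_1,\dots,X_J$ be independent centered Gaussian processes with a common injective covariance operator $\Gamma$. Let $Y\mid\mathbf X\sim N(U,1)$, $g^*(y,u)=y-u$ and $\alpha_0\in C^2[0,1]$. Take the Epanechnikov kernel, and any compact $\Theta$ on which $k_\theta={\rm cov}(U,U_\theta)/{\rm var}(U_\theta)$ does not vanish.

Here $M(s,u)=s-u$, and (C1), (C2) and (C4) are immediate. The regression functions are linear with bounded slopes. The projections onto $U_\theta$ and $U$ differ in norm by the sine of the angle between these variables, which is $\rho(\theta)/\|U_\theta\|_2$. This gives (C3). By the proof of Corollary 1, (C5) holds for $h\asymp n^{-1/5}$ and equally spaced knots with $d\asymp n^{1/5}$.

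For (C6), note that $\Psi(\theta,v)={\rm cov}(U-k_\theta U_\theta,U_v)$. At a root, the directions $\boldsymbol\beta a$ give $(\boldsymbol\beta^{\rm T}\boldsymbol\beta_0)\alpha_0=k_\theta|\boldsymbol\beta|^2\alpha$. Evaluation at $t=0$ shows that $\boldsymbol\beta^{\rm T}(\boldsymbol\beta_0-k_\theta\boldsymbol\beta)=0$ and $\alpha=\alpha_0$. The directions $\mathbf b\alpha_0$ then give $\boldsymbol\beta_0=k_\theta\boldsymbol\beta$, so $\theta=\theta_0$.

Finally, $\mathcal I_1(z,z)=\rho(z)^2$ and $\|U_{\mathbf ba}\|_2^2=|\mathbf b|^2\langle a,\Gamma a\rangle$, which give (C7). Condition (C8) holds with $w_{k,c}=0$ and
$$
A_{kl}=\langle\alpha_0,\Gamma\alpha_0\rangle\{1(k=l)-\beta_{0k}\beta_{0l}/|\boldsymbol\beta_0|^2\}.
$$
This matrix is positive definite because $\beta_{0J}=1$.

## 5. Discussion

We have derived the limit theory of the index estimator from one bound on a residual sum of squares. Conditions (C6), (C7) and the case $c\ne1$ of (C8) are needed only because we assume no preliminary convergence of $\widehat\theta$. The remark in Section S4 shows that they can be dropped if $\widehat{\boldsymbol\beta}$ is known to be consistent and $\|\widehat\alpha-\alpha_0\|=o_p(n^{-1/4})$.

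As in the original theorem, a root of the estimating equation is taken as given. We also require it to lie in $\Theta$. We do not treat data-dependent bandwidths or an estimated working score, and we do not reprove the rates for the coefficient function in Theorems 1 and 3 of Jiang et al. (2020).

## Supplementary Materials

### S1. Preliminaries

**Splines.** A function $a$ in a bounded subset of $C^q[0,1]$, $q\le r$, is within $Ch_b^q$ of $\mathcal S_n$ in the uniform norm. For a fixed continuous $a$, the distance tends to zero with $h_b$ (de Boor, 2001, Chapter XII). By adding a constant, we may make the approximant agree with $a$ at $0$.

**Concentration.** Let $Z_1,\dots,Z_n$ be independent with $|Z_i|\le\ell$. For each $x>0$, Bernstein's inequality states that
$$
\Big|\sum_i(Z_i-EZ_i)\Big|\lesssim\Big(x\sum_iEZ_i^2\Big)^{1/2}+\ell x .
$$
If the $Z_i$ are centered, then for a fixed vector $\boldsymbol\mu$ and matrix $\mathbf Q$, the Hoeffding and Hanson–Wright inequalities state that
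$$
|\boldsymbol\mu^{\rm T}\mathbf Z|\lesssim\ell|\boldsymbol\mu|x^{1/2},\qquad
|\mathbf Z^{\rm T}\mathbf Q\mathbf Z-E\mathbf Z^{\rm T}\mathbf Q\mathbf Z|\lesssim\ell^2(\|\mathbf Q\|_{\rm F}\,x^{1/2}+\|\mathbf Q\|_{\rm op}\,x).
$$
The norms are the Frobenius and operator norms. Each of the three bounds holds with probability at least $1-2e^{-x}$, with an absolute constant (Vershynin, 2018, Chapter 2; Rudelson and Vershynin, 2013, Theorem 1.1).

From now on $x=C_0d\log n$. We say that a bound holds *typically* if it holds on $\Omega_n$ outside an event of probability at most $Cne^{-x}$. If $|V|,|W|\lesssim\max(F,T)$, then typically
$$
|P_nVW-EVW|\lesssim\|W\|_2\tau_n^{1/2}+\tau_n. \tag{S.1}
$$
To see this, apply Bernstein's inequality to $VW1(F\le T)$, and use $T^2x/n\lesssim\tau_n$ and $E\{|VW|1(F>T)\}\lesssim1/n$.

**Envelopes.** A regression function in (C3) satisfies $|m(s)|\le E|m(U_\theta)|+CE|s-U_\theta|\lesssim1+|s|$. Consequently, $\|\widetilde{\mathbf X}\|\lesssim1+\|\mathbf X\|$. For $\|v\|\le1$, the variables $R_\theta G_\theta$, $R_\theta U_v$ and, by (C2), $\varepsilon_c$ are bounded in absolute value by $CF$.

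### S2. Proof of Proposition 1

Write $u=U_\theta$, $\mathbf S=\mathbf S_\theta$ and $m(u)=E(V\mid u)$.

*The smoother.* Choose $\kappa>0$ with $K\ge\kappa$ on $[-\kappa,\kappa]$, and divide the line into cells of length $\kappa h$. If a cell contains $N$ of the $u_i$, each of them has $D_i\ge\kappa N$. Every cell therefore contributes at most $1/\kappa$ to $\sum_iD_i^{-1}$.

For fixed $j$, the $u_i$ with $K_{ij}\ne0$ lie in a bounded number of cells, so the column sums of $\mathbf S$ are bounded. The row sums equal one, so Jensen's inequality gives $|\mathbf S\mathbf y|^2\le\sum_{i,j}S_{ij}y_j^2\lesssim|\mathbf y|^2$. Also, $S_{ii}$ and $\sum_jS_{ij}^2$ are at most $C/D_i$. When $\max_i|u_i|\lesssim T$, as on $\Omega_n$, only $O(T/h)$ cells are occupied. Hence
$$
\|\mathbf S\|_{\rm op}\lesssim1,\qquad {\rm tr}\,\mathbf S+\|\mathbf S\|_{\rm F}^2\lesssim\sum_iD_i^{-1}\lesssim T/h. \tag{S.2}
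$$

*The regression function.* Fix $i$, condition on $u_i=s$, and put $k=EK\{(u-s)/h\}$, which is positive for almost every value of $u_i$. The variables $\omega_j=K_{ij}\{m(u_j)-m_h(s)\}$ satisfy $|\omega_j|\lesssim hK_{ij}$. For $j\ne i$ they are independent and centered. Bernstein's inequality, applied to the $\omega_j$ and to the $K_{ij}$, gives
$$
\Big|\sum_j\omega_j\Big|\lesssim h\{(nkx)^{1/2}+x\},\qquad nk\lesssim D_i+x,
$$
except with probability $4e^{-x}$. If $D_i\ge x$, it follows that $|\sum_j\omega_j|\lesssim h(D_ix)^{1/2}$. If $D_i<x$, the same bound follows from $|\sum_j\omega_j|\lesssim hD_i$.

Since $(\mathbf S\mathbf m)_i-m_h(u_i)=D_i^{-1}\sum_j\omega_j$, a union bound over $i$ shows that typically
$$
|\mathbf S\mathbf m-\mathbf m_h|^2\lesssim h^2x\sum_iD_i^{-1}\lesssim hTx\lesssim n\tau_n .
$$
By (S.1) and $\eta_n^2\le\tau_n$, typically $|\mathbf m_h-\mathbf m|^2\lesssim n\tau_n$ as well. Thus, typically,
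$$
|(\mathbf I-\mathbf S)\mathbf m|^2\lesssim n\tau_n. \tag{S.3}
$$

*The noise.* Let $\zeta=R_\theta\{V1(F\le T)\}$ and $\nu=E\{V1(F>T)\mid u\}$. Then
$$
|\zeta|\lesssim T,\qquad |\nu|\lesssim|m(u)|+T\lesssim\max(F,T),\qquad E\nu^2\lesssim1/n,\qquad E\zeta\nu=0.
$$
On $\Omega_n$ we have $V=\zeta+m(u)-\nu$ at every sample point. By (S.1), (S.2) and (S.3), typically
$$
P_n(R_\theta V)^2=P_n\zeta^2+O(\tau_n),\qquad |\boldsymbol\mu|^2\lesssim n\tau_n,
$$
where $\boldsymbol\mu=(\mathbf I-\mathbf S)(\mathbf m-\boldsymbol\nu)$. With $\mathbf Q=\mathbf S^{\rm T}\mathbf S-\mathbf S-\mathbf S^{\rm T}$, we have on $\Omega_n$
$$
|(\mathbf I-\mathbf S)\mathbf V|^2=|\boldsymbol\zeta|^2+\boldsymbol\zeta^{\rm T}\mathbf Q\boldsymbol\zeta+2\boldsymbol\mu^{\rm T}(\mathbf I-\mathbf S)\boldsymbol\zeta+|\boldsymbol\mu|^2 .
$$
Given $u_1,\dots,u_n$, the $\zeta_i$ are independent and centered, while $\mathbf S$ and $\boldsymbol\mu$ are fixed. By (S.2), $\|\mathbf Q\|_{\rm op}\lesssim1$ and $\|\mathbf Q\|_{\rm F}^2+\sum_i|Q_{ii}|\lesssim T/h$. The Hanson–Wright inequality typically bounds the second term, including its mean, by $CT^2(T/h+x)$. Hoeffding's inequality typically bounds the third by $CT|\boldsymbol\mu|x^{1/2}$. Both bounds are $O(n\tau_n)$. ∎

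### S3. Proof of Proposition 2

*Continuity.* For $V=G_\theta\pm U_v$, the norm $\|R_\theta V\|_2$ is the minimum of $\|V-\phi(U_\theta)\|_2$ over functions $\phi$ with Lipschitz constant $2C$. By (C2), these functions of $(\theta,v)$ have a common Lipschitz constant. Their minimum is therefore Lipschitz, and it is bounded. The identity $4ab=(a+b)^2-(a-b)^2$ shows that $\Psi$ is Lipschitz.

*Proof of (2.6).* Put
$$
\Delta=U_\theta-cU,\qquad Z=G_\theta-M(U_\theta/c,U_\theta)-\varepsilon_c .
$$
The variable $Z$ is the increment of $u\mapsto g^*(Y,u)-M(u/c,u)$ from $cU$ to $U_\theta$, so $\|Z\|_2\lesssim\delta$ by (C2). Since $E(\varepsilon_c\mid\mathbf X)=0$, we have $R_\theta G_\theta=\varepsilon_c+R_\theta Z$. Together with (C3) and $\rho(\theta)\le\delta$, this gives
$$
\|R_\theta G_\theta-\varepsilon_c\|_2\lesssim\delta,\qquad\|R_\theta U_v-\xi_v\|_2\lesssim\delta, \tag{S.4}
$$
and
$$
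\Psi(\theta,v)=E(Z\,R_\theta U_v)=E(Z\xi_v)+O(\delta^2).
$$
By Taylor's theorem,
$$
E(Z\mid\mathbf X)=M(U,U_\theta)-M(U+\Delta/c,U_\theta)=-\lambda_c\Delta+O(\Delta^2).
$$
Because $\Delta-\xi_\theta$ is a function of $U$, we have $E(\lambda_c\Delta\xi_v)=\mathcal I_c(\theta,v)$. Finally, $E(\Delta^2|\xi_v|)\lesssim\delta^2$ by (C4). This proves (2.6).

*Proof of (2.5).* First fix $(\theta,c,v)$. Proposition 1, used with both signs, shows that typically
$$
\Psi_n(\theta,v)=P_n(R_\theta G_\theta\cdot R_\theta U_v)+O(\tau_n).
$$
The variable
$$
R_\theta G_\theta\cdot R_\theta U_v-\varepsilon_c\xi_v=(R_\theta G_\theta-\varepsilon_c)R_\theta U_v+\varepsilon_c(R_\theta U_v-\xi_v)
$$
has mean $\Psi(\theta,v)$. Applying (S.1) and (S.4) to its two terms shows that (2.5) holds typically.

To make the bound uniform, work on $\Omega_n\cap\{\max_iL(Y_i)\le n\}$, whose probability tends to one. We have $D_i\ge K(0)$, and $T$ and $1/h$ are at most $n$ for large $n$. Both sides of (2.5) are therefore Lipschitz in $(\theta,c,v)$ with constant at most $n^{C_1}$, for some fixed $C_1$.

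The triples form a bounded subset of a Euclidean space of dimension $2Jd+1$. This subset has an $n^{-C_1-1}$-net with at most $\exp(C_2d\log n)$ points. Take $C_0=C_2+2$ and apply a union bound over the net. Passing from the net to an arbitrary triple costs $O(1/n)=O(\tau_n)$. ∎

### S4. Proof of Theorem 1

Population quantities at a random argument are computed with that argument held fixed. We begin with three observations.

First, $\rho(v)\lesssim\|v\|$, and
$$
|\mathcal I_c(v,v')|\lesssim\rho(v)\rho(v'),\qquad|(\mathcal I_c-\mathcal I_1)(v,v')|\lesssim|c-1|\rho(v)\rho(v'). \tag{S.5}
$$
Indeed, $|\lambda_c|\lesssim1$, $|\lambda_c-\lambda_1|\lesssim|c-1|(1+|U|)$, and $E(\xi_v^2\mid U)\le E(U_{v-s\theta_0}^2\mid U)$ for every $s$. The Cauchy–Schwarz inequality and (C4) then give (S.5).

Second, if $b_J=0$, then (2.3) gives $\mathcal I_1(\mathbf b\alpha_0+\boldsymbol\beta_0a,v_k)=(\mathbf A\mathbf b)_k$. As $\mathbf A$ is nonsingular,
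$$
|\mathbf b|\lesssim\rho(\mathbf b\alpha_0+\boldsymbol\beta_0a). \tag{S.6}
$$

Third, $\mathbf W_n(c)=n^{1/2}P_n\varepsilon_c\widetilde{\mathbf X}$ and its derivative in $c$ are normalized sums of independent centered elements of $\mathcal H$. Their second moments are bounded, by (C2) and (C4). Integrating the derivative gives, for $0<s\le1/2$,
$$
\|\mathbf W_n(1)\|=O_p(1),\qquad E\sup_{|c-1|\le s}\|\mathbf W_n(c)-\mathbf W_n(1)\|\lesssim s. \tag{S.7}
$$

**Step 1: Consistency.** By (2.5) with $c=1$ and (S.7), $\Psi_n-\Psi=o_p(1)$ uniformly over the range in Proposition 2. Fix $(\mathbf b,a)$ as in (C6) and approximate $a$ by splines vanishing at $0$. Equation (2.2) then yields $\Psi(\widehat\theta,\mathbf b\widehat\alpha+\widehat{\boldsymbol\beta}a)=o_p(1)$.

Remove an open neighborhood of $\theta_0$ from $\Theta$. By (C6), continuity and compactness, there are finitely many pairs $(\mathbf b_l,a_l)$ such that $\max_l|\Psi(\theta,\mathbf b_l\alpha+\boldsymbol\beta a_l)|$ is bounded away from zero on the remaining set. Hence
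$$
\widehat{\mathbf b}\equiv\widehat{\boldsymbol\beta}-\boldsymbol\beta_0=o_p(1),\qquad\sup_t|\widehat\alpha(t)-\alpha_0(t)|=o_p(1).
$$

Let $\widehat c$ be the value of $E(U_\theta U)/EU^2$ at $\theta=\widehat\theta$. Then $\widehat c=1+o_p(1)$, and the corresponding $\delta$ equals $\rho(\widehat\theta)$. Combine (2.2), (2.5), (2.6) and (S.7), using linearity in $v$ and $\delta\tau_n^{1/2}\le\delta^2+\tau_n$. Uniformly over $v=\mathbf b\widehat\alpha+\widehat{\boldsymbol\beta}a$ with $(\mathbf b,a)\in\mathcal D_n$, we obtain
$$
\mathcal I_{\widehat c}(\widehat\theta,v)=n^{-1/2}\langle\mathbf W_n(1),v\rangle+\|v\|\big[o_p(n^{-1/2})+O_p\{\rho(\widehat\theta)^2\}\big]. \tag{S.8}
$$
The next two steps are two choices of $v$ in this equation.

**Step 2: The direction of the error.** Choose $\alpha_n\in\mathcal S_n$ with $\alpha_n(0)=1$ and $\|\alpha_n-\alpha_0\|=o(n^{-1/4})$. Put
$$
z=\widehat{\mathbf b}\alpha_0+\boldsymbol\beta_0(\widehat\alpha-\alpha_n)\in\mathcal T_n,\qquad\sigma=\rho(z).
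$$
Then $\|z\|=o_p(1)$, and $|\widehat{\mathbf b}|\lesssim\sigma$ by (S.6). Since $\rho(\theta_0)=0$ and $\widehat\theta-\theta_0-z=\widehat{\mathbf b}(\widehat\alpha-\alpha_0)+\boldsymbol\beta_0(\alpha_n-\alpha_0)$,
$$
\rho(\widehat\theta-z)=o_p(\sigma+n^{-1/4}). \tag{S.9}
$$

Let $z'=\mathbf b'\alpha_0+\boldsymbol\beta_0a'$ be given by (C7). By (S.6), $|\mathbf b'|\lesssim\sigma$. Since $a'$ is the last coordinate of $z'$, we also have $\|a'\|\le\|z'\|=o_p(1)$. The direction $v=\mathbf b'\widehat\alpha+\widehat{\boldsymbol\beta}a'$ therefore satisfies
$$
\|v-z'\|=\|\mathbf b'(\widehat\alpha-\alpha_0)+\widehat{\mathbf b}a'\|=o_p(1)\,\sigma,\qquad\|v\|=o_p(1).
$$
Using (S.5) and (S.9), and then (S.8), we get
$$
\sigma^2\le\mathcal I_1(z,z')=\mathcal I_{\widehat c}(\widehat\theta,v)+o_p(\sigma^2+n^{-1/2})=o_p(\sigma^2+n^{-1/2}).
$$
It follows that $\sigma$, $|\widehat{\mathbf b}|$ and $\rho(\widehat\theta)$ are all $o_p(n^{-1/4})$.

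**Step 3: The least favorable direction.** Fix $k<J$. By (C5) and (C8), there is $w\in\mathcal S_n$ with $w(0)=0$ and $\|w-w_{k,\widehat c}\|=o_p(n^{-1/4})$. Take $v=\mathbf e_k\widehat\alpha/\widehat c-\widehat{\boldsymbol\beta}w$. Then $\|v-v_k\|=o_p(1)$, so the right side of (S.8) equals $n^{-1/2}B_k+o_p(n^{-1/2})$.

For the left side, write
$$
v-v_{k,\widehat c}=\mathbf e_k(\widehat\alpha-\widehat c\alpha_0)/\widehat c-\widehat{\mathbf b}w-\boldsymbol\beta_0(w-w_{k,\widehat c}).
$$
We have $\boldsymbol\beta_0(\widehat\alpha-\widehat c\alpha_0)=\widehat\theta-\widehat c\theta_0-\widehat{\mathbf b}\widehat\alpha$. The second part of (C7) thus bounds the seminorm of the first term by $C\{\rho(\widehat\theta)+|\widehat{\mathbf b}|\}$. Hence $\rho(v-v_{k,\widehat c})=o_p(n^{-1/4})$. By (S.5), replacing $v$ with $v_{k,\widehat c}$ changes the left side of (S.8) by $o_p(n^{-1/2})$.

Since $\widehat\theta=\widehat{\mathbf b}\widehat\alpha+\boldsymbol\beta_0\widehat\alpha$, equation (2.3), consistency and (S.5) give
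$$
\mathcal I_{\widehat c}(\widehat\theta,v_{k,\widehat c})=\mathcal I_{\widehat c}(\widehat{\mathbf b}\widehat\alpha,v_{k,\widehat c})=(\mathbf A\widehat{\mathbf b})_k+o_p(1)|\widehat{\mathbf b}|.
$$
Therefore $\{\mathbf A+o_p(1)\}n^{1/2}\widehat{\mathbf b}=\mathbf B+o_p(1)$. The central limit theorem applies to $\mathbf B$, and the expansion and the normal limit follow.

**Step 4: Efficiency.** Let $g^*=g$. By (C2), $\varepsilon_1=g(Y,U)$ and $\lambda_1=E(g^2\mid U)$. Hence $\psi_k=g\xi_{v_k}$ and $E\psi_k\psi_l=\mathcal I_1(v_l,v_k)=A_{kl}$, so $\boldsymbol\Sigma=\{E(\boldsymbol\psi\boldsymbol\psi^{\rm T})\}^{-1}$.

The efficient score is the residual of the score for $\boldsymbol\beta$ after projection onto the nuisance tangent space (Bickel et al., 1993). Varying the law of $\mathbf X$, the density $f$ and the function $\alpha$ produces, respectively, the scores
$$
s_1(\mathbf X)\ \text{ with }Es_1=0,\qquad s_2(Y,U)\ \text{ with }E(s_2\mid U)=0,\qquad gU_{\boldsymbol\beta_0a}\ \text{ with }a(0)=0 .
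$$
Every bounded $s_1$ or $s_2$ arises by multiplying the corresponding law by $1+ts_1$ or $1+ts_2$. Bounded scores are dense in these two classes, so the nuisance tangent space is the closed span of the three classes.

The variable $\psi_k$ is orthogonal to the first class because $E(g\mid\mathbf X)=0$. It is orthogonal to the second because $E(\xi_{v_k}\mid Y,U)=0$, and to the third by (2.3). The score for $\beta_k$ is
$$
gU_{\mathbf e_k\alpha_0}=\psi_k+gE(U_{v_k}\mid U)+gU_{\boldsymbol\beta_0w_{k,1}},
$$
and its last two terms belong to the second and third classes. Thus $\boldsymbol\psi$ is the efficient score. ∎

**Remark.** Suppose it is known that $\widehat{\mathbf b}=o_p(1)$ and $\|\widehat\alpha-\alpha_0\|=o_p(n^{-1/4})$. Then (S.8) holds with $1$ in place of $\widehat c$ and $\|\widehat\theta-\theta_0\|$ in place of $\rho(\widehat\theta)$. In Step 3, both $\|\widehat\theta-\theta_0\|$ and $\|v-v_k\|$ are $O_p(|\widehat{\mathbf b}|)+o_p(n^{-1/4})$, and the resulting error $O_p(|\widehat{\mathbf b}|^2)$ is absorbed in $o_p(1)|\widehat{\mathbf b}|$. The conclusions about $\widehat{\boldsymbol\beta}$ then follow from (C1)–(C5) and the case $c=1$ of (C8).

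### S5. Proof of Corollary 1

Take $T$ constant when $F$ is bounded, and $T=(3\log n)^{1/s}$ under the exponential moment condition. In the second case, the Cauchy–Schwarz and Markov inequalities give $E\{F^21(F>T)\}\lesssim n^{-3/2}$. It remains to show that $\eta_n^2=o(n^{-1/2})$.

The Lipschitz property gives $\eta_n\lesssim h$, which settles (a). In the other cases, let $p$ be the density of $U_\theta$, and put
$$
k(s)=\int K(t)p(s+ht)\,dt,\qquad N(s)=\int tK(t)p(s+ht)\,dt .
$$
Taylor's theorem gives $|m_h(s)-m(s)|\lesssim h|N(s)|/k(s)+h^2$.

In case (b), $|N|/k\le1$ throughout the support. By the symmetry of $K$, $|N|/k\lesssim h$ at distance more than $h$ from its endpoints. The remaining set has probability $O(h)$, so $\eta_n^2\lesssim h^3$.

In case (c), the function $\bar K(t)=\int_t^1yK(y)\,dy$ satisfies $0\le\bar K\le K$ on $[-1,1]$ and vanishes at $\pm1$. Integration by parts gives $N(s)=h\int\bar K(t)p'(s+ht)\,dt$. By the Cauchy–Schwarz inequality and Fubini's theorem,
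$$
\int\frac{N^2}{k^2}\,p\le h^2\int\frac{p'(y)^2}{p(y)}\left[\int K\Big(\frac{y-s}{h}\Big)\frac{p(s)}{hk(s)}\,ds\right]dy .
$$
With the cells of Section S2, $hk(s)$ is at least $\kappa$ times the probability of the cell containing $s$. The inner integral involves a bounded number of cells and is therefore bounded. Hence $\eta_n^2\lesssim h^4$. ∎
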